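\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\F}{\mathcal F}
\newcommand{\XP}{\mathcal P}
\newcommand{\XG}{\mathcal G}
\newcommand{\XI}{\mathcal I}
\newcommand{\FPE}{\textsc{FixedPoints}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{A Dichotomy for Fixed-Point Existence in Dynamical Systems\\
over Taylor Clones on Every Finite Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-point existence problem for discrete dynamical systems is classified for all Taylor clones of local transition functions on all finite domains. A clone is a class of functions closed under composition. It is Taylor if it contains an idempotent function of at least two arguments that is invariant under cyclic shifts. This holds whenever it contains a semilattice, majority or Mal'cev operation. The following is shown for every Taylor clone $\F$.
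(1) If some $\F$-system has synchronous orbits of periods two and three but no fixed point, then the problem on unrestricted networks is $\NP$-complete. Otherwise it reduces to linear equations over a finite abelian group and is solvable in polynomial time. This holds for lookup tables and, given a finite basis, for formulas and circuits. The criterion is decidable from a finite basis.
(2) Suppose that $\F$ also contains all constants, or a ternary function that is bijective in each of two arguments. For lookup tables on a minor-closed graph class, the problem is then $\NP$-complete if $\F$ is of the first kind and the class contains all planar graphs. In all other cases it is solvable in polynomial time.
The main tool is a fixed-point theorem: over a Taylor clone with all constants, every system has a fixed point unless some retract with more than one element carries a quasigroup operation from the clone.
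\end{abstract}

\section{Introduction}

{\em Background on fixed points.}
In a finite discrete dynamical system, each vertex of a network holds one of finitely many states and updates it from the states in its neighborhood. The fixed points are the configurations that no update changes. Two classical arguments make their existence easy to decide. Monotone systems on a lattice always have a fixed point \cite{tarski}, and linear systems are handled by Gaussian elimination. Barrett et al.\ \cite{barrett} asked for further tractable classes of transition functions.

Kosub \cite{kosub} answered this for two states and all classes closed under composition. The only other tractable cases are those in which a constant configuration is always fixed. He also showed that, for lookup tables, the hard classes are hard on a minor-closed family of networks precisely when it contains the planar graphs. He left the extension to larger domains as an open problem.

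There are two obstacles. First, the boolean proof inspects Post's lattice, while three states already admit continuum many closed classes. Second, the dichotomy for constraint satisfaction \cite{bulatov,zhuk} does not settle the question. In a system $x_i=f_i(x_1,\dots,x_n)$, each unknown occurs exactly once on the left, and this can change the complexity completely. Over the two-element lattice with constants, arbitrary systems of equations are $\NP$-complete, yet fixed-point systems always have a solution.

\medskip\noindent
{\em Contributions of the paper.}
We solve the problem on every finite domain for the {\em Taylor clones}. These are the closed classes that satisfy some nontrivial idempotent Mal'cev condition. They include every clone that contains the operations of a group, ring, quasigroup, lattice or semilattice. On two states they are all clones except the essentially unary ones. For fixed $k\ge2$, the proportion of $k$-ary functions that generate a Taylor clone tends to one as the domain grows (by Murski\u{\i}'s theorem, see \cite{bergman}). The results are as follows.

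\begin{itemize}
\item {\em Dichotomy for transition functions} (Theorem~\ref{thm:main}). On unrestricted networks, a Taylor clone has an $\NP$-complete fixed-point problem if one of its systems has periods two and three but no fixed point. Otherwise its systems can be replaced by affine systems over one finite abelian group, without changing the existence of fixed points. For finitely generated Taylor clones, the case that applies can be computed.

\item {\em Dichotomy for networks} (Theorem~\ref{thm:minor}). For lookup tables, the planar graphs remain the boundary among minor-closed classes, provided that the Taylor clone contains all constants or an operation that lets two signals cross.

\item {\em A fixed-point theorem} (Theorem~\ref{thm:fpp} and Corollary~\ref{cor:fpp}). For a Taylor clone with all constants, quasigroup retracts are the only obstruction to fixed points. Hence, if all one-vertex systems have a fixed point, then all systems do.
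\end{itemize}

Thus, among Taylor clones, tractability has a single explanation: linear algebra on a quotient, followed by a lifting of fixed points. The monotone and reproducing boolean functions are the cases in which the quotient has one element.

\medskip\noindent
{\em Related work.}
For two states, Kosub's framework has been applied to counting fixed points \cite{homan-kosub}, and cycles of a prescribed length have been classified over Post's lattice \cite{drobyshev-bokov}.

Unrestricted systems of equations have been classified over finite groups by Goldmann and Russell \cite{goldmann-russell}, and over much wider classes of algebras by Larose and Z\'adori \cite{lz06}, Z\'adori \cite{zadori} and Mayr \cite{mayr}. Z\'adori's theorem makes the same Taylor assumption as ours. For the reason given above, these results do not determine the complexity of fixed points. We use their method of commuting operations in Lemma~\ref{lem:express}. Our elimination of constants is modelled on the passage to cores in constraint satisfaction \cite{bjk}.

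The closest predecessor of our fixed-point theorem is due to Larose and Z\'adori \cite{lz05}. They proved that a finite connected poset with a monotone Taylor operation is homotopically trivial, and therefore has the fixed-point property. Roddy \cite{roddy} proved that this property passes to products of finite posets. Our theorem assumes no order on the states. Its proof combines tame congruence theory \cite{hm}, the Absorption Theorem \cite{bk}, and an earlier result on posets \cite{lz97}. We do not use the algorithms of \cite{bulatov,zhuk}.

\section{The Systems Framework}

{\em Systems.}
Let $D$ be a finite nonempty set of states. As in \cite{kosub}, a {\em system} consists of an undirected graph $G=(V,E)$, its {\em network}, and a local transition function $f_i$ for each $i\in V$. The arguments of $f_i$ are the states of $i$ and its neighbors. We specify systems by rules $y_i\leftarrow f_i(\dots)$. The network then joins each vertex to the other vertices that occur in its rule. A vertex with the rule $y\leftarrow y$ is {\em free}.

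The {\em global map} $\Phi:D^V\to D^V$ applies all rules simultaneously. A configuration $x$ has {\em period} $k$ if $k$ is the least positive integer with $\Phi^k(x)=x$. The {\em fixed points} are the configurations of period one.

\medskip\noindent
{\em Decision problems.}
An {\em $\F$-system} has all its local functions in the class $\F$. The problem $\FPE_{\rm T}(\F,\XG)$ asks whether a given $\F$-system with network in $\XG$ has a fixed point, where the functions are given by lookup tables. In $\FPE_{\rm F}$ and $\FPE_{\rm C}$ they are given by formulas and circuits over a fixed finite basis of $\F$. We omit $\XG$ when all graphs are allowed. These problems belong to $\NP$.

\medskip\noindent
{\em Tests.}
An {\em $\F$-test} $T$ is an $\F$-system whose rules may also read some input variables $z_1,\dots,z_k$. The inputs have no rules. Substituting $a\in D^k$ for them gives a system $T(a)$, and $a$ {\em passes} $T$ if $T(a)$ has a fixed point. Tests are closed under conjunction, by taking disjoint copies with common inputs. To {\em attach} a test to a system means to use vertices of the system as its inputs.

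\section{The Algebraic Framework}

{\em Clones.}
A {\em clone} is a set of operations that contains the projections and is closed under composition. A {\em congruence} is an equivalence relation preserved by all its operations. If the clone contains all constants, it suffices to check the unary operations.

An operation $c$ is {\em idempotent} if $c(x,\dots,x)=x$. It is {\em cyclic} if it is idempotent, has arity $p\ge2$, and satisfies
\[c(x_1,\dots,x_p)=c(x_2,\dots,x_p,x_1).\]
A clone on a finite set is {\em Taylor} if it contains a cyclic operation. This agrees with the usual definition by \cite[Theorem 4.1]{bk}.

We often use two elementary facts about finite sets. Every self-map has a power $e$ with $e\circ e=e$. The inverse of a permutation is one of its powers.

\medskip\noindent
{\em Linear models.}
A set on which a clone acts is {\em linear} if it has an abelian group structure for which all operations are affine. Here an affine operation has the form $b+\sum_i\alpha_i(x_i)$ with endomorphisms $\alpha_i$. Affinity is unaffected by moving the zero of the group.

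A {\em linear model} of a clone $\F$ on $D$ is a nonempty $\F$-closed set $C\subseteq D$ together with a congruence $\theta$ of $C$, such that
\begin{itemize}
\item $C/\theta$ is linear, and
\item every $\F$-system has a fixed point if and only if the system it induces on $C/\theta$ has one.
\end{itemize}

\begin{lemma}\label{lem:average}
Let $p\ge2$, and consider finite abelian groups on which multiplication by $p$ is bijective. A nonempty subset closed under the average $p^{-1}(x_1+\dots+x_p)$ is a coset. A function between such cosets that commutes with averaging is affine.
\end{lemma}

\begin{proof}
Translate so that the set $S$ contains $0$. Then $p^{-1}S\subseteq S$, so $p^{-1}S=S$. For $x,y\in S$ we have $p^{-1}(x+y)\in S$, and hence $x+y\in S$. For a function $g$, translate so that $g(0)=0$. Then $p^{-1}g(x+y)=g(p^{-1}(x+y))=p^{-1}(g(x)+g(y))$.
\end{proof}

\noindent
{\em Results from the literature.}
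We rely on four known results. The first combines \cite[Theorem 4.1]{bk}, the description of non-Taylor algebras in \cite{bj,bjk}, and the Galois correspondence of \cite{geiger}.

\begin{fact}\label{fact:csp}
Let $\Gamma$ be a set of relations on a finite set $B$ that includes equality and all singletons. Let $\XI$ be the clone of operations preserving $\Gamma$. Then either $\XI$ contains cyclic operations of all prime arities greater than $|B|$, or there are an $\XI$-closed set $S\subseteq B$ and a surjection $S\to\{0,1\}$ under which all operations of $\XI$ induce projections. Every nonempty relation preserved by $\XI$ is definable by an existentially quantified conjunction of relations from $\Gamma$.
\end{fact}

Let $\XI$ be a clone of idempotent operations on a finite set $Q$. A nonempty $\XI$-closed set $B\subseteq Q$ is {\em absorbing} if some $t\in\XI$ takes a value in $B$ whenever all but at most one of its arguments lie in $B$. We call $t$ a {\em witness} for $B$.

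\begin{fact}[{\cite[Theorem 2.3 and Proposition 2.4]{bk}}]\label{fact:absorb}
An absorbing subset of an absorbing subset is absorbing. Suppose that $\XI$ is Taylor and $Q$ has no proper absorbing subset. Let $R\subseteq Q^2$ be preserved by $\XI$ and be connected as a bipartite graph on two full copies of $Q$. Then $R=Q^2$.
\end{fact}

\begin{fact}[{\cite[Theorems 2.8 and 2.11, Corollary 4.11]{hm}}]\label{fact:tct}
Consider a clone with all constants on a finite set $X$, and a maximal proper congruence $\mu$. There is a unary operation $e$ with $e\circ e=e$ whose range $U$ meets at least two $\mu$-classes and has the following properties.
\begin{enumerate}
\item Each unary operation preserving $U$ permutes $U$ or maps it into one $\mu$-class.
\item If $(a,b)\notin\mu$, then $(g(a),g(b))\notin\mu$ for some unary operation $g$ with range in $U$.
\item The operations induced on $U/\mu$ are all essentially unary, or they are the polynomial operations of a vector space, of the two-element boolean algebra, of the two-element lattice, or of the two-element semilattice.
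\end{enumerate}
\end{fact}

A {\em near-unanimity} operation has arity at least three and returns $x$ whenever all but at most one of its arguments equal $x$.

\begin{fact}[\cite{lz97,rival}]\label{fact:nu}
A finite connected poset with a monotone near-unanimity operation is dismantlable. Consequently, each of its monotone self-maps has a fixed point.
\end{fact}

\section{Islands of Tractability over Taylor Clones}

We can now state the two classification theorems.

\begin{theorem}\label{thm:main}
For a Taylor clone $\F$ on a finite domain, the following are equivalent.
\begin{enumerate}
\item[(a)] $\F$ has a linear model.
\item[(b)] Every $\F$-system with a configuration of period two and a configuration of period three has a fixed point.
\end{enumerate}
If they hold, $\FPE_{\rm T}(\F)$ is solvable in polynomial time. Otherwise it is $\NP$-complete, even on networks of bounded degree. For finitely generated $\F$, the same is true of $\FPE_{\rm F}(\F)$ and $\FPE_{\rm C}(\F)$. Given a finite basis of a Taylor clone, it is decidable whether (a) holds.
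\end{theorem}

A {\em crossing operation} is a ternary operation $q(x,w,y)$ that is bijective in $x$ for all fixed $w,y$, and bijective in $y$ for all fixed $x,w$. Examples are $x\oplus w\oplus y$ and the multiplication $x\cdot y$ of a group or quasigroup.

\begin{theorem}\label{thm:minor}
Let $\F$ be a Taylor clone on a finite domain that contains all constants or a crossing operation. Let $\XG$ be a minor-closed class of graphs. If $\F$ has no linear model and $\XG$ contains all planar graphs, then $\FPE_{\rm T}(\F,\XG)$ is $\NP$-complete. Otherwise it is solvable in polynomial time.
\end{theorem}

The proofs are assembled at the end of the section. We first prove the fixed-point theorem, then treat clones with constants, and finally remove the constants.

\subsection{A Fixed-Point Theorem}

In this subsection and the next, $\XP$ is a Taylor clone with all constants on a finite set $C$.

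A {\em space} is a nonempty subset of some $C^n$. A {\em map} between spaces always means the restriction of a tuple of operations from $\XP$. The maps $X^k\to X$ are the {\em operations of $X$}. They form a clone with all constants, and $X$ is called {\em Taylor} if this clone is Taylor.

A {\em retraction} of $X$ is a map $e:X\to X$ with $e\circ e=e$. Its range is a {\em retract}. Every operation of a retract extends to $X$, by applying $e$ to the arguments first. If $c$ is a cyclic operation of $X$, then $e\circ c$ is cyclic on $e(X)$. Moreover, $c$ preserves each class of a congruence of $X$. So retracts and congruence classes of Taylor spaces are Taylor.

A space $U$ is a {\em quasigroup} if it has a binary operation $x\cdot y$ whose translations $x\mapsto x\cdot u$ and $y\mapsto u\cdot y$ are all permutations. Iterating translations shows that the divisions $x/y$ and $x\backslash y$ are also operations of $U$. We may assume that the multiplication has a two-sided unit, since $(x/u)\cdot(u\backslash y)$ has the unit $u\cdot u$. For $u,v\in U$, the map
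\begin{equation}\label{eq:compare}
y\mapsto (y\cdot u)/v
\end{equation}
is the identity of $U$ if $u=v$, and has no fixed point if $u\ne v$.

A {\em probe} is a quasigroup $N$ with a congruence $\nu\ne N^2$ such that every map $N\to N$ is a permutation or has its range in one $\nu$-class. A space {\em has a probe} if one of its retracts is a probe.

\begin{theorem}\label{thm:fpp}
Let $X$ be a Taylor space. Every map $X\to X$ has a fixed point if and only if $X$ has no probe.
\end{theorem}

We prepare the proof with three lemmas.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item If $X_1\times\dots\times X_n$ has a probe, then so does some $X_i$.
\item Let $B\subseteq X$. Suppose an idempotent operation $t$ of $X$ takes a value in $B$ whenever all but at most one of its arguments lie in $B$. If $B$ has a probe, then so does $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(N,\nu)$ be a probe. Suppose that $\pi:N\to Y$ and $\sigma:Y\to N$ are maps and that the range of $\sigma\pi$ meets two $\nu$-classes. Then $\sigma\pi$ is a permutation, and $\pi(\sigma\pi)^{-1}\sigma$ retracts $Y$ onto an isomorphic copy of $N$. So $Y$ has a probe.

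In both parts, let $e$ be the given retraction onto a probe $N$, and take $u,v\in N$ in different $\nu$-classes.

For (1), change $u$ into $v$ one coordinate at a time. For some $i$, the map
\[\sigma(y)=e(v_1,\dots,v_{i-1},y,u_{i+1},\dots,u_n)\]
sends $u_i$ and $v_i$ to different classes. Let $\pi$ be the $i$th projection.

For (2), change $t(u,\dots,u)=u$ into $t(v,\dots,v)=v$ one argument at a time. For some position of $y$, the map $\sigma(y)=e(t(v,\dots,v,y,u,\dots,u))$ sends $u$ and $v$ to different classes. It maps all of $X$ into $N$. Let $\pi$ be the inclusion.
\end{proof}

\begin{lemma}\label{lem:order}
Let $X$ be a Taylor space without a probe, and let $\mu$ be a maximal proper congruence of $X$. Then $X/\mu$ has a connected partial order that is preserved by all operations of $X$.
\end{lemma}

\begin{proof}
Take $U$ from Fact~\ref{fact:tct}. Since $U$ is Taylor, $U/\mu$ has a cyclic operation, which is not essentially unary.

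In the vector space and boolean cases, some binary operation of $U$ induces a group operation on $U/\mu$. By Fact~\ref{fact:tct}(1), all its translations permute $U$. Then $U$ is a probe, contrary to our assumption.

Hence $U/\mu=\{0,1\}$, and all induced operations are monotone for $0<1$. For $a,b\in X$, put $a/\mu\le b/\mu$ if $g(a)/\mu\le g(b)/\mu$ for all maps $g:X\to U$. This relation is reflexive and transitive, and it is antisymmetric by Fact~\ref{fact:tct}(2). All unary operations preserve it, so all operations do. The two classes that meet $U$ are comparable. The connected components of the order therefore form a congruence of $X/\mu$ other than equality. As $\mu$ is maximal, there is only one component.
\end{proof}

The next lemma provides a fixed point to which the second part of Lemma~\ref{lem:transfer} applies.

\begin{lemma}\label{lem:point}
Let $Q$ be a finite connected poset, and let $\XI$ be a Taylor clone of idempotent monotone operations on $Q$. Let $f$ be an automorphism of the poset such that $\XI$ is invariant under conjugation by $f$. Then $f$ fixes a point $z$ for which $\{z\}$ is absorbing.
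\end{lemma}

\begin{proof}
Let $Z$ be the set of all $z$ such that $\{z\}$ is absorbing. Conjugating witnesses shows that $f(Z)=Z$.

{\em Step 1: every absorbing set meets $Z$.}
An absorbing set $B$, with witness $t$, is connected in the induced order. Indeed, let $a,b\in B$ and let $x$ run along a path from $a$ to $b$ in $Q$. Then $t(b,\dots,b,x,a,\dots,a)$ runs along a path in $B$. Doing this for each position of $x$ in turn joins $a$ to $b$.

Now let $B'$ be a minimal absorbing set contained in $B$. By Fact~\ref{fact:absorb}, $B'$ has no proper absorbing subset. Its order is reflexive and connected, so the same fact shows that this order is all of $B'\times B'$. Hence $|B'|=1$. In particular, $Z\neq\emptyset$.

{\em Step 2: a common witness.}
For $s,s'\in\XI$, let $s*s'$ be the operation that applies $s$ to copies of $s'$ on disjoint blocks of variables. If either $s$ or $s'$ is a witness for an absorbing set, then so is $s*s'$. Hence one operation $t\in\XI$, of arity at least three, is a witness for all $\{z\}$ with $z\in Z$.

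{\em Step 3: there is a monotone retraction onto $Z$.}
Among the monotone functions $h:Q\to Q$ that fix $Z$ pointwise, choose one with $W=h^{-1}(Z)$ as large as possible. Suppose that there is some $x\in Q\setminus W$. Let $H$ be the set of monotone functions that agree with $h$ on $W$, and put $B=\{g(x)\mid g\in H\}$.

The set $H$ is closed under pointwise application of $\XI$, so $B$ is $\XI$-closed. Apply $t$ pointwise to members of $H$, with an arbitrary constant function in one position. The result still belongs to $H$, because $h(W)\subseteq Z$. Thus $B$ is absorbing. By Step 1, some $g\in H$ has $g(x)\in Z$. This contradicts the choice of $h$, so $W=Q$.

It follows that $Z=h(Q)$ is connected, and that $h\circ t$ is a monotone near-unanimity operation on $Z$. By Fact~\ref{fact:nu}, $f$ has a fixed point in $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpp}]
If $X$ has a probe, compose the retraction onto it with the map \eqref{eq:compare} for some $u\ne v$. The result has no fixed point.

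For the converse we use induction on $|X|$, the case $|X|=1$ being trivial. Suppose that $X$ has no probe, and let $f:X\to X$ be a map. If $f$ is not a permutation, some power of $f$ is a retraction onto a smaller space that $f$ preserves. This space is Taylor and has no probe, so induction applies.

Now let $f$ be a permutation. Choose a maximal proper congruence $\mu$ and order $Q=X/\mu$ by Lemma~\ref{lem:order}. Let $\XI$ be the clone induced on $Q$ by the idempotent operations of $X$. Both $f$ and $f^{-1}$ are maps, so $f$ induces an automorphism of the poset $Q$, and $\XI$ is invariant under conjugation by it.

Lemma~\ref{lem:point} gives a $\mu$-class $B$ with $f(B)=B$ that is an absorbing point of $Q$. By Lemma~\ref{lem:transfer}(2), $B$ has no probe. Since $B$ is Taylor and smaller than $X$, the map $f$ has a fixed point in $B$.
\end{proof}

\begin{corollary}\label{cor:lift}
Let $\theta$ be a congruence of $C$ none of whose classes has a probe. Then a $\XP$-system has a fixed point if and only if the system it induces on $C/\theta$ has one.
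\end{corollary}

\begin{proof}
A fixed point of the induced system is a product $X$ of $\theta$-classes that the global map sends into itself. A cyclic operation of $\XP$ acts on $X$ coordinatewise, so $X$ is Taylor. By Lemma~\ref{lem:transfer}(1), $X$ has no probe. Now apply Theorem~\ref{thm:fpp}. The other direction is immediate.
\end{proof}

Taking $\theta=C^2$ and using \eqref{eq:compare}, we obtain the following.

\begin{corollary}\label{cor:fpp}
For a Taylor clone $\XP$ with all constants on a finite set $C$, the following are equivalent.
\begin{enumerate}
\item Every $\XP$-system has a fixed point.
\item Every unary operation of $\XP$ has a fixed point.
\item No retract of $C$ with more than one element is a quasigroup.
\end{enumerate}
\end{corollary}

\subsection{The Case of Clones with Constants}

For a quasigroup retract $U$ of $C$, let $\theta_U$ consist of all pairs $(a,b)$ such that $g(a)=g(b)$ for every map $g:C\to U$. Unary operations preserve $\theta_U$, so it is a congruence. It separates the points of $U$, because the retraction onto $U$ does. Let $\theta$ be the intersection of all $\theta_U$. We show that the complexity is determined by whether all the quotients $C/\theta_U$ are linear.

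\medskip\noindent
{\em Systems that reduce to linear equations.}

\begin{proposition}\label{prop:easy}
Suppose that $C/\theta_U$ is linear for every quasigroup retract $U$. Then $C/\theta$ is linear and no $\theta$-class has a probe. In particular, $(C,\theta)$ is a linear model of $\XP$.
\end{proposition}

\begin{proof}
Let $c\in\XP$ be cyclic of arity $p$. On each $C/\theta_U$ it is affine, idempotent and cyclic. It therefore equals $\alpha(x_1+\dots+x_p)$ with $p\alpha=\mathrm{id}$, which is the average. The quotient $L=C/\theta$ embeds into the product of the $C/\theta_U$, and its image is closed under $c$. By Lemma~\ref{lem:average} the image is a coset. Hence $L$ is linear.

Suppose that a $\theta$-class $X$ has a probe $(N,\nu)$. Let $0\in N$ be the unit of its multiplication, and take $X$ as the zero of $L$. We will derive a contradiction by showing that $N$ is a retract of $C$.

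{\em A smallest retract around $N$.}
The retraction of $X$ onto $N$ is the restriction of a unary operation of $\XP$. A suitable power of that operation is a retraction $e$ of $C$ with $e(X)=N$. Choose such an $e$ with the smallest range $U$. Then $U\cap X=N$. Moreover,
\begin{equation}\label{eq:rigid}
\text{every map $g:U\to U$ that permutes $N$ also permutes $U$.}
\end{equation}
Otherwise, a power of $g\circ e$ would be a retraction of the same kind with a smaller range.

{\em Extending the multiplication.}
Composing with $e$ extends the multiplication of $N$ to an operation of $U$. Its two translations by $0$ fix $N$ pointwise, so they permute $U$ by \eqref{eq:rigid}. Apply their inverses to the respective arguments. This gives an operation $x\cdot y$ of $U$ that is unchanged on $N$ and has $0$ as a unit on all of $U$. Modulo $\theta$ it is affine and has the unit $0$, so it equals $x+y$ on the classes that meet $U$.

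Put $M=|C|!$. Define $x/y$ on $U$ by multiplying $x$ on the right by $y$ exactly $M-1$ times. This is right division on $N$, and it equals $x-y$ modulo $\theta$.

{\em A retraction onto $N$.}
The congruence $\theta$ separates the points of every quasigroup retract of $C$, but it identifies all points of $N$. Hence $U$ is not a quasigroup, and some translation of $U$ is not a permutation. Let $h$ be its $M$th power. Modulo $\theta$, the map $h$ is the identity, so $h(N)\subseteq U\cap X=N$. By \eqref{eq:rigid}, $h$ does not permute $N$. Thus $h(N)$ lies in the $\nu$-class of a single element $n_0$. Consider
\[\sigma(y)=e(y)\,/\,h(e(y)).\]
This map is zero modulo $\theta$, so it sends $C$ into $N$. For $y\in N$, the elements $\sigma(y)$ and $y/n_0$ are $\nu$-equivalent. Since $y\mapsto y/n_0$ permutes $N$, the set $\sigma(N)$ meets two $\nu$-classes. So $\sigma$ permutes $N$, and a power of $\sigma$ retracts $C$ onto $N$.

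Thus $N$ is a quasigroup retract of $C$ with at least two points inside one $\theta$-class. This is impossible. The last assertion now follows from Corollary~\ref{cor:lift}.
\end{proof}

\noindent
{\em Systems that express boolean constraints.}
Now fix a quasigroup retract $U=e(C)$ such that $B=C/\theta_U$ is not linear. Let $g_1,\dots,g_m$ be all maps $C\to U$. An {\em equation} is a condition $g(\vec x)=h(\vec x)$, where $g,h\in\XP$ have their ranges in $U$. Its truth depends only on the $\theta_U$-classes of the arguments.

An equation can be checked by one vertex, with the rule
\begin{equation}\label{eq:checker}
y\leftarrow \bigl(e(y)\cdot g(\vec x)\bigr)/h(\vec x).
\end{equation}
This {\em checker} keeps its state exactly when $y\in U$ and the equation holds.

\begin{lemma}\label{lem:express}
There are disjoint nonempty sets $C_0,C_1\subseteq C$ with the following property. For every nonempty $R\subseteq\{0,1\}^k$, the relation
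\[\widehat R=\bigcup_{r\in R}C_{r_1}\times\dots\times C_{r_k}\]
is definable by an existentially quantified conjunction of equations.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of relations on $B$ defined by conjunctions of equations. Equality on $B$ is defined by $\bigwedge_j g_j(x)=g_j(x')$. Substituting into this formula shows that $\Gamma$ also contains the singletons and the graphs of all operations that $\XP$ induces on $B$.

Suppose that a cyclic operation $w$ of arity $r\ge3$ preserves $\Gamma$. Then $w$ commutes with all these induced operations. Regard $U$ as a subset of $B$. Since $w$ commutes with $e$, it preserves $U$. It is also a homomorphism $U^r\to U$ for the multiplication of $U$, whose unit we call $0$.

Put $\alpha(x)=w(x,0,\dots,0)$. By cyclicity, the position of $x$ does not matter. Tuples whose nonzero entries occupy disjoint positions have the same product in every order and bracketing. Hence the values of $\alpha$ commute and associate, and
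\[w(x_1,\dots,x_r)=\alpha(x_1)\cdots\alpha(x_r).\]
As $w$ is idempotent, $\alpha$ is injective and therefore bijective. So $U$ is an abelian group, $\alpha$ is an automorphism, and $w$ is the average on $U$.

The function $(g_1,\dots,g_m)$ embeds $B$ into $U^m$ and commutes with $w$. By Lemma~\ref{lem:average}, its image is a coset on which all operations of $\XP$ are affine. This contradicts the assumption that $B$ is not linear.

The second alternative of Fact~\ref{fact:csp} therefore holds, with some surjection $S\to\{0,1\}$. The preimage of any boolean relation under this surjection is preserved by all operations that preserve $\Gamma$. So it is definable from $\Gamma$ when it is nonempty. Let $C_0$ and $C_1$ be the preimages of $0$ and $1$ in $C$.
\end{proof}

For planar networks we use a variant of the familiar crossover made from exclusive-or gates \cite{mccoll}. Let $q$ be a crossing operation. Suppose that two edges cross, along which $x'$ copies $x$ and $y'$ copies $y$. Delete these edges. Add a free vertex $w$ and a vertex with the rule $u\leftarrow q(x,w,y)$. Compute $x'$ from $u,w,y$, and compute $y'$ from $u,w,x$, by inverting $q$. Both inverses are iterates of $q$.

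The new edges form a wheel with hub $u$ and rim $x,y,x',w,y'$, which can be drawn in place of the crossing. Whatever the state of $w$, the vertices $u,x',y'$ are stable exactly when $u=q(x,w,y)$, $x'=x$ and $y'=y$. We always subdivide edges by copying vertices first, so that different crossings use disjoint vertices. For signals in $U$, the same construction works with $q(x,w,y)=e(x)\cdot e(y)$ and the divisions of $U$.

\begin{proposition}\label{prop:hard}
Suppose that $C/\theta_U$ is not linear for some quasigroup retract $U$.
\begin{enumerate}
\item Fixed-point existence is $\NP$-hard for $\XP$-systems on planar networks of bounded degree, with rules from a fixed finite list.
\item Some $\XP$-system has configurations of periods two and three, but no fixed point.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Not-all-equal satisfiability with three positive literals per clause is $\NP$-complete \cite{schaefer}. Lemma~\ref{lem:express} reduces it to the solvability of a set of equations taken from a fixed finite list.

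For each equation, build a tree. Its root is a checker, with one free child for each argument position. Each child $x$ has $2m$ further children, called {\em ports}, two of which compute $g_j(x)$ for each $j$.

Link every two successive occurrences of a variable by $m$ wires. The $j$th wire copies an unused $g_j$-port of the first occurrence. It ends in a new checker, which compares the value with an unused $g_j$-port of the second occurrence. At a fixed point, all occurrences of a variable are then $\theta_U$-equivalent, and every equation holds. Conversely, each solution of the equations extends to a fixed point.

Draw the trees, including the new checkers, disjointly below a horizontal line, with the ends of the wires on that line. Draw the wires above the line with polynomially many simple crossings. Replace each crossing by the wheel for $U$. Ports and wheel outputs always take values in $U$. So at a fixed point all wires carry values in $U$, and the wheels transmit them correctly. The resulting network is planar and has bounded degree.

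(2) Let $R\subseteq\{0,1\}^6$ consist of the cyclic shifts of $010101$ and $001001$. Let $\exists\vec u\,\Psi(x_0,\dots,x_5,\vec u)$ define $\widehat R$. For $i\in\mathbb Z_6$, take a vertex $x_i$ and a tuple of vertices $\vec u_i$, with the rules
\[x_i\leftarrow x_{i+1},\qquad \vec u_i\leftarrow\vec u_{i+1}.\]
Add a checker for each equation in $\Psi(x_0,\dots,x_5,\vec u_0)$. At a fixed point, $\vec x$ would be a constant tuple in $\widehat R$. There is no such tuple.

Represent $0$ and $1$ by fixed elements of $C_0$ and $C_1$. For each $r\in R$, choose a witness $\vec s(r)$ for $\Psi$. Let $\tau$ be the cyclic left shift. Start with $\vec x=r$ and $\vec u_i=\vec s(\tau^i r)$, and give the checkers states in $U$. At time $t$ we have $\vec x=\tau^t r$ and $\vec u_0=\vec s(\tau^t r)$, so the checkers never change. The period of this configuration is the period of $r$. Both two and three occur.
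\end{proof}

\subsection{The Case of Arbitrary Taylor Clones}

Let $\F$ now be a Taylor clone on $D$, with or without constants. We find a subset of $D$ whose elements can be simulated as constants.

For $a,b\in D^k$, write $a\preceq b$ if $b$ passes every $\F$-test that $a$ passes. Write $a\approx b$ if $a\preceq b\preceq a$. Since $D^k$ is finite, a finite conjunction gives a test $T_a$ that is passed exactly by the tuples $b\succeq a$.

Call $a$ {\em definable} if there is an $\F$-system $S_a$, with a list of marked vertices, such that
\begin{itemize}
\item some fixed point of $S_a$ has the values $a$ at the marked vertices, and
\item every fixed point of $S_a$ has values $a'\approx a$ there.
\end{itemize}
The empty tuple is definable.

\begin{lemma}\label{lem:core}
There is a definable tuple $a$ whose set $C$ of entries is nonempty, is closed under $\F$, and has the following property. For every $\F$-test $T$, if $T(a)$ has a fixed point, then it has one with all entries in $C$.
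\end{lemma}

\begin{proof}
Choose a definable tuple $a$ with as many distinct entries as possible. Suppose that $T(a)$ has fixed points. Among them, choose $b$ such that $(a,b)$ is maximal under $\preceq$. We show that $(a,b)$ is definable, which implies that $b$ has all entries in $C$.

Attach $T$ to the marked vertices of $S_a$. Mark the vertices of $T$ as well, and attach $T_{(a,b)}$ to all marked vertices. This system has a fixed point with marked values $(a,b)$.

Let $(a',b')$ be the marked values of any fixed point. Then $a'\approx a$ and $(a',b')\succeq(a,b)$. Consider the test obtained by attaching $T_{(a',b')}$ to the inputs and vertices of $T$. It is passed by $a'$, and hence by $a$. So $T(a)$ has a fixed point $b''$ with
\[(a,b'')\succeq(a',b')\succeq(a,b).\]
By the choice of $b$, all three tuples are equivalent. Thus $(a,b)$ is definable.

The test $y\leftarrow y$ shows that $C\ne\emptyset$. The tests $y\leftarrow f(z_{i_1},\dots,z_{i_k})$ show that $C$ is closed under $\F$.
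\end{proof}

Let $\XP$ be the clone on $C$ generated by the constants and the restrictions of the operations in $\F$. It is Taylor, and each of its operations has the form $\vec x\mapsto f(a,\vec x)$ with $f\in\F$. Lemma~\ref{lem:core} has two consequences.
\begin{enumerate}
\item[(R1)] An $\F$-system has a fixed point if and only if its restriction to $C$ has one.
\item[(R2)] Every $\XP$-system is the restriction to $C$ of $T(a)$ for some $\F$-test $T$. It has a fixed point if and only if the $\F$-system obtained by attaching $T$ to $S_a$ has one.
\end{enumerate}

\medskip\noindent
{\em Assembling the classification.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Consequences of a linear model.}
Assume (a), with linear quotient $L$. The affine operation induced by a local function is determined by its values on the tuples with at most one nonzero entry. These values can be computed in polynomial time from a table, formula or circuit. Decomposing $L$ into cyclic groups turns the induced fixed-point equations into linear congruences, which are solvable in polynomial time.

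Suppose next that the global map $\Phi$ of an $\F$-system has points of periods two and three. Let $\varphi$ be the induced affine map. Since $\Phi^2$ and $\Phi^3$ are global maps of $\F$-systems with fixed points, there are $u$ and $v$ with $\varphi^2(u)=u$ and $\varphi^3(v)=v$. The combination
\[v+\varphi(v)+\varphi^2(v)-u-\varphi(u)\]
has coefficient sum one, so it is fixed by $\varphi$. Hence $\Phi$ has a fixed point, and (b) holds.

{\em The dichotomy.}
Take $C$, $a$ and $\XP$ as above. If all quotients $C/\theta_U$ are linear, Proposition~\ref{prop:easy} and (R1) show that $(C,\theta)$ is a linear model of $\F$.

Otherwise, apply (R2) to the systems of Proposition~\ref{prop:hard}. The second part of that proposition yields an $\F$-system without a fixed point. It has periods two and three, since $S_a$ can rest in a fixed point with marked values $a$. So (b) fails, and hence (a) fails.

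The first part yields $\NP$-hardness. To keep degrees bounded, distribute the marked values of $S_a$ along paths of copying vertices. Only finitely many different rules occur. The reduction is therefore polynomial for tables, formulas and circuits alike.

{\em Decidability.}
Let $\F$ act coordinatewise on pairs. We claim that (a) holds if and only if there are an $\F$-closed set $C\subseteq D$, a congruence $\theta$ of $C$, and an $\F$-closed set $R\subseteq D\times C$ projecting onto $D$, such that
\begin{enumerate}
\item[(i)] $C/\theta$ is linear, and no $\theta$-class has a probe;
\item[(ii)] no fibre of the projection $R\to D$ has a probe.
\end{enumerate}
Probes in (i) refer to the clone generated on $C$ by $\F$ and the constants. Probes in (ii) refer to the corresponding clone on $R$.

There are finitely many candidates, and each can be checked. Linearity need only be verified on the basis. By Theorem~\ref{thm:fpp}, a class or fibre has no probe exactly when every unary operation that preserves it has a fixed point in it. The unary operations can be listed from the basis and the constants.

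Suppose that such $C,\theta,R$ exist. By Corollary~\ref{cor:lift}, a fixed point of an $\F$-system over $D$ lifts to $R$, and it then projects to one over $C$. By the same corollary, fixed points exist over $C$ if and only if they exist over $C/\theta$. So $(C,\theta)$ is a linear model.

Conversely, suppose that (a) holds. The argument for the dichotomy then supplies $C$ and $\theta$ that satisfy (i) and (R1). Call $R\subseteq D\times C$ {\em safe} if the following holds for every $\F$-test $T$ and all tuples $d,b$ with $(d_i,b_i)\in R$ for all $i$: if $T(d)$ has a fixed point, then $T(b)$ has one with entries in $C$. The empty set is safe by (R1). Choose a maximal safe set $R$, and let the tuples $d,b$ list all its pairs.

Let $u$ be a fixed point of some $T(d)$. We show that $T(b)$ has a fixed point $v$ with all $(u_i,v_i)\in R$. Suppose not. For each fixed point $v$ of $T(b)$ over $C$, adding the pairs $(u_i,v_i)$ to $R$ destroys safety. So there is a test $T^v$ such that $T^v(d,u)$ has a fixed point, while $T^v(b,v)$ has none over $C$. Attach all these tests to $T$. The resulting test has a fixed point at $d$, but none over $C$ at $b$. This contradicts safety.

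Apply this lifting property to three kinds of one-vertex tests. The test $y\leftarrow y$ shows that $R$ projects onto $D$. The tests $y\leftarrow f(\vec z)$ show that $R$ is $\F$-closed. The tests $y\leftarrow f(\vec z,y)$ show that every unary operation of $R$ that preserves a fibre has a fixed point in it. This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
If $\F$ has a linear model, Theorem~\ref{thm:main} gives the algorithm.

If $\XG$ omits a planar graph, then it has bounded treewidth \cite{robertson-seymour}. The argument of \cite[Theorem 4.3]{kosub} then applies to any finite domain. Each vertex chooses a row of its table that leaves its state unchanged, and adjacent vertices must choose consistent rows. This is a binary constraint problem whose constraint graph is the network, so it is solvable in polynomial time \cite{freuder}.

It remains to prove hardness on planar networks when $\F$ has no linear model. If $\F$ contains all constants, take $C=D$ and $\XP=\F$. By Proposition~\ref{prop:easy}, some $C/\theta_U$ is not linear, and Proposition~\ref{prop:hard}(1) applies.

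If $\F$ contains a crossing operation, take the bounded-degree instances from Theorem~\ref{thm:main}. Replace each dependency between distinct vertices by a path of copying vertices, and draw the network with polynomially many simple crossings. Replacing each crossing by a wheel makes the network planar, keeps degrees bounded, and preserves the existence of a fixed point.
\end{proof}

On two states, the reproducing, monotone and linear clones have linear models. A clone containing the self-dual functions has none. Indeed, it has no proper nonempty closed subset, negation rules out the one-element quotient, and majority is not affine. Such a clone also contains the crossing operation $x\oplus w\oplus y$. So the lookup-table dichotomy of \cite{kosub} is the boolean case of these results.

\section{Conclusion}

For Taylor clones on any finite domain, fixed-point existence on unrestricted networks is either reducible to linear equations or $\NP$-complete. The two cases are separated by a property of the dynamics, namely whether periods two and three force a fixed point.

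The Taylor assumption cannot be dropped from this criterion. Consider the clone on five states generated by a permutation with one cycle of length two and one of length three. It violates condition (b). Yet each vertex of one of its systems depends on a single vertex, so fixed-point existence is decided in polynomial time by inspecting the dependency cycles. Adding the constants to this clone shows that Corollary~\ref{cor:fpp} also needs the assumption. We make no classification claim for clones that are not Taylor.

Three questions about Taylor clones are not settled here. The first is whether Theorem~\ref{thm:minor} holds without constants or a crossing operation. The second concerns formulas and circuits on minor-closed classes of bounded treewidth and unbounded degree. The third is the search problem. Our algorithm finds a fixed point of the linear model, but the proof that it lifts does not give an efficient construction. We do not know whether the lift can always be computed in polynomial time.

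\end{document}
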